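# Sharp Conditions for Exact Conic Relaxation of Optimal Power Flow in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-order cone programming (SOCP) relaxation of optimal power flow (OPF) in a stand-alone direct-current microgrid is known to be exact when the voltage upper bounds are uniform, the injection lower bounds are nonpositive, the loss is positive and no line limit binds. We replace these four hypotheses by one weaker assumption, which admits unequal voltage bounds, must-run generators and congested lines. Without line limits, the assumption is a test at one voltage profile. Under a mild regularity condition, this test is necessary and sufficient for exactness under every tightening of the voltage lower bounds. With line limits and uniform upper bounds, we determine the least current that each bus must be able to absorb for exactness to hold on all instances. This identifies all rated networks on which the known theorem remains true. Finally, feasibility becomes strongly NP-hard if any one of the hypotheses on voltages, injections or lines is simply deleted.

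## I. Introduction

A stand-alone direct-current microgrid (DC-MG) has no substation to hold its voltage or take up surplus power. Its converters may have different voltage ratings, some generators may have a minimum output, and its cables may be congested. It is therefore useful to know in advance which of these features allow its OPF problem to be solved by convex programming.

Conic relaxations were developed for AC networks in [1], [2], and their exactness is surveyed in [3]. The recent certificates of [4] combine the classical conditions on radial feeders with a slack bus. For resistive networks of arbitrary topology, exactness is known when injections have no lower bounds, so that loads may be over-satisfied [3], [5], [6]. Uniqueness and algorithms for such networks are studied in [7].

Two papers that retain the lower bounds are closest to ours. Gan and Low [8] assume an unconstrained substation. They prove exactness if the voltage upper bounds do not bind, or if these bounds are uniform and the injection lower bounds are negative. Li, Liu, Wang, Low and Mei [9, Thm. 2] remove the substation. They require uniform voltage upper bounds, nonpositive injection lower bounds, positive loss and no line limits. Their conditions for line limits [9, Thm. 6] depend on which constraints bind at the unknown optimum. They also conjecture that the relaxation with line limits is almost always exact in practice.

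We strengthen [9, Thm. 2] in three steps.

- **Step 1: General exactness.** A lower injection bound matters only at a bus whose voltage is blocked from rising. This gives one sufficient condition for arbitrary bounds and line limits, with no assumption on the loss (Theorem 1).
- **Step 2: Necessity.** We obtain necessary and sufficient criteria without line limits (Theorem 2) and with them (Theorem 3). In particular, the theorem of [9] extends to congested rings of equally rated cables and to congested trees with one source. It can fail on a triangle.
- **Step 3: Complexity.** Deleting any one of the three structural hypotheses of [9] makes feasibility strongly NP-hard (Theorem 5).

The proofs in [8], [9] perturb one line at a time. We instead pass to a greatest voltage profile. Such profiles are familiar from the DC power flow equations [10]–[12], and their existence follows from a standard lattice argument [13]. The new ingredients are the analysis of blocking under line limits and the converse constructions.

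Section II states the model and Section III the exactness results. Section IV works through two examples, Section V treats complexity, and Section VI concludes. Proofs are collected in the Appendix.

## II. OPF Problem of DC-MGs

### A. Basic Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph with $n\ge2$ buses. A line $i\sim j$ has conductance $y_{ij}>0$ and current limit $\overline I_{ij}\in(0,\infty]$. It is *rated* if $\overline I_{ij}<\infty$. Put

$$\delta_{ij}:=\overline I_{ij}/y_{ij},\qquad (Yx)_i:=\sum_{j\sim i}y_{ij}(x_i-x_j),\qquad P_i(V):=V_i\,(YV)_i .$$

Inequalities, maxima, squares and square roots of vectors are componentwise. We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector and $t^+=\max\{t,0\}$. The problem is

$$\begin{aligned}
\text{OPF:}\quad\min_{p,V}\ &h(p)\\
\text{s.t.}\ &p=P(V), &&\text{(1a)}\\
&\underline p\le p\le\overline p, &&\text{(1b)}\\
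&\underline V\le V\le\overline V, &&\text{(1c)}\\
&|V_i-V_j|\le\delta_{ij},\quad i\sim j. &&\text{(1d)}
\end{aligned}$$

Here $0<\underline V\le\overline V<\infty$. The bounds $\underline p\le\overline p$ may have any signs, and $\underline p_i=-\infty$ or $\overline p_i=+\infty$ is allowed. The cost $h$ is continuous and strictly increasing in each $p_i$. It need not be separable or convex.

### B. SOCP Relaxation

Replacing $V_i^2$ by $v_i$ and $V_iV_j$ by $W_{ij}$ gives

$$\begin{aligned}
\text{RL:}\quad\min_{p,v,W}\ &h(p)\\
\text{s.t.}\ &p_i=\textstyle\sum_{j\sim i}y_{ij}(v_i-W_{ij}),\quad i\in\mathcal N, &&\text{(2a)}\\
&\underline p\le p\le\overline p,\qquad \underline V^2\le v\le\overline V^2, &&\text{(2b)}\\
&0\le W_{ij}=W_{ji}\le\sqrt{v_iv_j},\quad i\sim j, &&\text{(2c)}\\
&v_i+v_j-2W_{ij}\le\delta_{ij}^2,\quad i\sim j. &&\text{(2d)}
\end{aligned}$$

This is problem RL2 of [9], and it is their RL1 when no line is rated. With $V=\sqrt v$ and $s_{ij}:=V_iV_j-W_{ij}\ge0$, constraints (2a) and (2d) read

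$$p_i=P_i(V)+\sum_{j\sim i}y_{ij}s_{ij},\qquad (V_i-V_j)^2+2s_{ij}\le\delta_{ij}^2. \tag{3}$$

A feasible point is *tight* if $s=0$, which is the rank-one condition of [9]. RL is *exact* if all its optimal solutions are tight.

## III. Exactness of Conic Relaxation

### A. Assumption

For $q\in(-\infty,\infty]^n$ define

$$\mathcal K(q):=\{V:\ V\text{ satisfies (1c) and (1d), and } P(V)\le q\}. \tag{4}$$

For $i\sim j$, let $\mathcal C_{ij}$ be the component of $\mathcal G-i$ containing $j$. Bus $i$ is *blocked at* $V$ if $V_i=\overline V_i$, or if

$$V_i-V_j=\delta_{ij}\quad\text{and}\quad V_k=\overline V_k\qquad\text{for some } j\sim i \text{ and } k\in\mathcal C_{ij}. \tag{5}$$

In case (5), bus $i$ sends the rated current into a part of the network where some voltage is already at its upper bound.

**Assumption 1.** If $V\in\mathcal K(\overline p)$ and bus $i$ is blocked at $V$, then $P_i(V)\ge\underline p_i$.

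The assumption involves neither the cost nor an optimal solution. It is preserved when $\underline V$ is raised. Sections III-C and III-D turn it into explicit tests.

### B. Main Theorem

**Theorem 1.** *Under Assumption 1, for every feasible point $(p,v,W)$ of RL there is a feasible point $(p',U)$ of OPF such that*

1. *$U\ge\sqrt v$ and $p'\le p$;*
2. *$p'_i=p_i$ at every bus that is not blocked at $U$;*
3. *$p'\ne p$ if $(p,v,W)$ is not tight.*

*Hence RL is exact, and it is feasible if and only if OPF is feasible.*

The proof rests on two lemmas.

**Lemma 1.** *Let $0<V\le U$.*

- *(a) If $U_i=V_i$, then $P_i(U)\le P_i(V)$, with equality only if $U_j=V_j$ for all $j\sim i$.*
- *(b) If $U^2-V^2$ takes the same value at $i$ and at all its neighbors, then $P_i(U)\le P_i(V)$.*
- *(c) If $P(V)\le P(U)$, then $P(V)=P(U)$.*

Part (c) is what removes the positive-loss assumption of [9].

**Lemma 2.** *A nonempty set $\mathcal K(q)$ has a greatest element $U$. Every bus with $P_i(U)<q_i$ is blocked at $U$.*

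Thus, after all voltages have been raised as far as possible, an injection can fall short of $q_i$ only at a blocked bus. There Assumption 1 keeps it within its bounds. Appendices A–C prove the two lemmas and the theorem.

### C. Networks without Line Constraints

Suppose $\mathcal K(\overline p)\neq\emptyset$, since otherwise both problems are infeasible. Let $\hat V$ be its greatest element. By (3), $\hat V^2$ is found by one SOCP: maximize $\sum_i v_i$ subject to (2) with the bounds $\underline p$ removed.

**Theorem 2.** *Suppose no line is rated.*

*(a) Assumption 1 is equivalent to*

$$\underline p\le P(\hat V). \tag{6}$$

*It holds in particular if $\underline p\le P(\overline V)$.*

*(b) Suppose RL has a feasible point with $P_i(\sqrt v)<\overline p_i$ for all $i$. Then (6) holds if and only if RL is exact whenever $\underline V$ is replaced by any $\underline V'$ with $\underline V\le\underline V'\le\overline V$.*

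Appendix D gives the proof. The hypothesis in (b) is met by any feasible point at which all the inequalities $W_{ij}\le\sqrt{v_iv_j}$ are strict.

**Remark 1.** Uniform upper bounds give $P(\overline V)=0$. So [9, Thm. 2] is a special case of the last sentence of (a), and its assumption on the loss is unnecessary. In general, (6) permits any minimum output up to what the generator produces at $\hat V$.

### D. Networks with Line Constraints

Fix $\mathcal G$, $y$, $\overline I$ and a set $\mathcal S\subseteq\mathcal N$ of *sources*. An instance of OPF on this network is *admissible at level $M$* if $\overline V=M\mathbf 1$ and $\overline p_l\le0$ for all $l\notin\mathcal S$. The choice $\mathcal S=\mathcal N$ places no restriction on generation. Let

$$\mathcal X:=\{x\le0:\ |x_l-x_r|\le\delta_{lr}\ \text{for } l\sim r,\ \ (Yx)_l\le0\ \text{for } l\notin\mathcal S\}. \tag{7}$$

Let $\mathcal X_i$ consist of those $x\in\mathcal X$ for which

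$$x_i-x_j=\delta_{ij}\quad\text{and}\quad x_k=0\qquad\text{for some } j\sim i \text{ and } k\in\mathcal C_{ij}. \tag{8}$$

The *absorption threshold* of bus $i$ is the current

$$\alpha_i:=\sup\big(\{0\}\cup\{-(Yx)_i:\ x\in\mathcal X_i\}\big)\in[0,\infty]. \tag{9}$$

It depends only on $(\mathcal G,y,\overline I,\mathcal S)$ and is computed by one linear program for each pair $(j,k)$.

**Theorem 3.** *For $a\in[0,\infty]^n$ the following are equivalent.*

1. *For every $M$, RL is exact on all admissible instances at level $M$ with $\underline p\le-Ma$.*
2. *$a\ge\alpha$.*

*If 2) fails, then for every sufficiently large $M$ there is such an instance on which OPF is feasible and RL has a strictly smaller optimal value. Its cost is separable and convex, and all its feasible points have positive loss.*

Taking $a=0$ shows that **[9, Thm. 2] remains true on a rated network if and only if $\alpha=0$.** When $\alpha\ne0$, exactness is restored by letting each bus $i$ absorb a net power of $M\alpha_i$, for example through storage.

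Sufficiency follows from Theorem 1. Necessity is harder because, by (3), a slack $s_{im}>0$ uses line capacity and raises the injections at both $i$ and $m$. The next two lemmas make room for such a slack and select a line on which no physical voltage profile can imitate it.

**Lemma 3.** *If $0\le a_i<\alpha_i$, there are $x\in\mathcal X$, $j$ and $k$ satisfying (8) such that*

- *(a) $(Yx)_i<-a_i$;*
- *(b) $|x_i-x_l|<\delta_{il}$ for every neighbor $l\ne j$ of $i$;*
- *(c) $(Yx)_l<0$ for every neighbor $l\notin\mathcal S$ of $i$.*

**Lemma 4.** *Let $i$ have degree at least two, and let $j\sim i$ and $k\in\mathcal C_{ij}$. There is a neighbor $m\ne j$ of $i$ for which the following system has no solution $z$:*

$$z\ge0,\quad z_k=0,\quad z_i\le z_j,\quad (Yz)_i>0,\quad (Yz)_l\le0\ \ (l\ne i,m). \tag{10}$$

These lemmas and Theorem 3 are proved in Appendices E–G.

### E. Dependence on Ratings and Topology

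When every bus may generate, the thresholds have a closed form. Let $\rho_j(l)$ be the shortest-path distance from $j$ to $l$ with line lengths $\delta$, and put $R_{ij}:=\max_{k\in\mathcal C_{ij}}\rho_j(k)$.

**Corollary 1.** *If all lines are rated and $\mathcal S=\mathcal N$, then*

$$\alpha_i=\max_{j\sim i:\ \rho_j(i)=\delta_{ij}}\Big(\sum_{l\sim i}y_{il}\big(\min\{\rho_j(l),R_{ij}\}-\delta_{ij}\big)\Big)^{+}. \tag{11}$$

*If all lines are rated and $\mathcal S$ is arbitrary, then*

$$\alpha_i\le\Big(\sum_{l\sim i}\overline I_{il}-2\min_{l\sim i}\overline I_{il}\Big)^{+}. \tag{12}$$

By (12), $\alpha=0$ on every ring or chain of equally rated cables, whatever the conductances and the positions of the sources.

We next determine when the values of the ratings are irrelevant. Call an end of the line $i\sim j$ *backed* if it has a neighbor in a component of $\mathcal G-\{i,j\}$ that contains a source.

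**Corollary 2.** *Fix $\mathcal G$, $y$, $\mathcal S$ and the set of rated lines. Then $\alpha=0$ for all values of the ratings if and only if no rated line has both ends backed.*

This covers every tree with one source. It also covers an unrated mesh whose generators and loads are attached as leaves by rated lines. Both corollaries are proved in Appendix H.

### F. Uniqueness of the Optimal Solution

**Theorem 4.** *Let Assumption 1 hold and let $h$ be convex. An optimal solution of RL with $p\ne0$ is the only optimal solution.*

The exception is needed, since all constant voltage profiles give $p=0$. The proof in Appendix I begins with the midpoint argument of [8].

## IV. Case Studies

Both examples use $y_{ij}=100$ p.u. on every line and can be checked by hand.

### A. Must-Run Generators and Unequal Voltage Bounds

Take the unrated path $1\sim2\sim3$ with $\overline V=(1.02,1.05,1.01)$ and $\underline V=0.95\cdot\mathbf 1$. Fix $p_2=-3$ and let $\overline p_1=\overline p_3=4$. Then

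$$\hat V=(1.02,\,1,\,1.01),\qquad P(\hat V)=(2.04,\,-3,\,1.01).$$

So RL is exact for all costs whenever $\underline p_1\le2.04$ and $\underline p_3\le1.01$. The theorems of [8], [9] do not apply here.

Now violate (6) by taking $\underline p_1=0$ and $\underline p_3=1.5$, and raise $\underline V_1$ to $1.02$. In OPF, bus 3 must send a current above $1.48$. Hence $V_2<1$, and bus 1 sends a current above $2$. Bus 2 then receives a power above $0.95\cdot3.48>3$, so OPF is infeasible. RL is still feasible, at $\sqrt v=(1.02,0.998,1.01)$ with $s_{12}=0$ and $s_{23}=0.003932$.

### B. A Congested Triangle

Take a triangle with $\overline I_{23}=1$, $\overline I_{12}=\overline I_{13}=b\ge1$ and $\mathcal S=\mathcal N$. Formula (11) gives

$$\alpha=\big(0,\,(b-2)^+,\,(b-2)^+\big).$$

Thus the theorem of [9] extends to this network exactly when $b\le2$.

For $b=5$, impose $0.9\le V_i\le1$, $p_1\in[0,5]$, $p_2=0$ and $p_3\in[-5,-1]$. Let $h=p_1+p_2+10p_3$. In OPF, denote the current from bus 2 to bus 3 by $I\in(0,1]$. Then $p_1=3IV_1$ and $p_3=-3I(V_1-0.02I)$, so

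$$h=-27IV_1+0.6I^2\ge-26.4,$$

with equality at $I=V_1=1$. In RL, the point $\sqrt v=(1,0.989,0.979)$ with $s_{12}=0.000989$ and $s_{13}=s_{23}=0$ is feasible. It has $p=(3.2989,\,0,\,-3.0349)$ and $h=-27.0501$.

This gap survives small changes in the conductances, limits, cost coefficients and fixed injection. To see this, lower $V_1$ and raise $V_3$ slightly, and recompute $s_{12}>0$ from the balance at bus 2. All voltage limits, line limits and bounds on $p_1,p_3$ then hold strictly, so the construction persists for nearby data. The optimal value of OPF is lower semicontinuous in the data by compactness. Therefore the conjecture of [9] cannot be read as a statement about generic data.

## V. Discussion on Complexity

Apart from positive loss, the hypotheses of [9, Thm. 2] are:

- (H1) $\underline p\le0$;
- (H2) the voltage upper bounds are uniform;
- (H3) no line is rated.

Section III weakens each of them. The next result shows that none can simply be deleted, even if RL is replaced by another method.

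**Theorem 5.** *For any two of (H1)–(H3), deciding feasibility of OPF is strongly NP-hard on the instances satisfying those two. This holds even when all voltage bounds lie in $[0.95,1.01]$.*

The reduction is in Appendix J. Hardness was previously shown for AC networks [14], [15] and for resistive networks with binary demands [16]. The instances here are resistive and have only continuous variables.

## VI. Conclusions

We have extended the exactness theorem for stand-alone DC-MGs and shown how far it can be extended.

1. RL is exact whenever the lower injection bounds are met at blocked buses.
2. Without line limits, exactness under every tightening of the voltage lower bounds is decided at the single profile $\hat V$, given a regular feasible point.
3. With line limits and uniform upper bounds, $\alpha$ is the least absorption that guarantees exactness on all instances.

The necessity statements concern families of instances, so a particular instance may be exact although the tests fail. When line limits and unequal upper bounds occur together, we have proved only that Assumption 1 is sufficient.

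## Appendix

The inequality $(Yx)_l\le0$ says that $x_l$ is at most a weighted average of its neighbors' values. This gives the usual *maximum principle*. Suppose $(Yx)_l\le0$ on a connected set $\mathcal D$, and the maximum of $x$ over $\mathcal D$ and its neighbors is attained in $\mathcal D$. Then $x$ is constant on $\mathcal D$ and its neighbors.

### A. Proof of Lemma 1

(a) We have $P_i(V)-P_i(U)=V_i\sum_{j\sim i}y_{ij}(U_j-V_j)$.

(b) Put $v=V^2$ and let $c\ge0$ be the common value. The Cauchy–Schwarz inequality gives

$$\sqrt{(v_i+c)(v_j+c)}\ge\sqrt{v_iv_j}+c, \tag{13}$$

strictly if $c>0$ and $v_i\ne v_j$. Hence $U_i^2-U_iU_j\le V_i^2-V_iV_j$ for each $j\sim i$. Multiply by $y_{ij}$ and sum.

(c) Let $c=\min_l(U_l^2-V_l^2)$ and $\tilde V=\sqrt{V^2+c\mathbf 1}$. Then $V\le\tilde V\le U$, and $\tilde V_i=U_i$ for at least one $i$. At any such bus, (a), (b) and the hypothesis give

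$$P_i(U)\le P_i(\tilde V)\le P_i(V)\le P_i(U).$$

All these terms are equal. By the equality case of (a), $\tilde V_j=U_j$ for all $j\sim i$. Since $\mathcal G$ is connected, the equalities hold at every bus. ∎

### B. Proof of Lemma 2

Let $V,V'\in\mathcal K(q)$ and $Z=\max\{V,V'\}$. Fix $i$ and suppose, by symmetry, that $Z_i=V_i$. Lemma 1(a) gives $P_i(Z)\le P_i(V)\le q_i$. Also $Z_i-Z_j\le V_i-V_j\le\delta_{ij}$ for $j\sim i$. Thus $Z\in\mathcal K(q)$. Since $\mathcal K(q)$ is compact, a maximizer $U$ of $\sum_lV_l$ exists, and it is the greatest element.

Suppose $P_i(U)<q_i$ and $i$ is not blocked at $U$. Define

$$\mathcal A:=\{i\}\cup\bigcup_{j\sim i:\ U_i-U_j=\delta_{ij}}\mathcal C_{ij}.$$

No bus of $\mathcal A$ is at its upper voltage bound. Let $U'_l=\sqrt{U_l^2+c}$ on $\mathcal A$ and $U'_l=U_l$ elsewhere. For small $c>0$, (1c) holds. We check the other constraints.

*Lines.* For a line inside $\mathcal A$,

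$$|U'_l-U'_r|=\frac{|U_l^2-U_r^2|}{U'_l+U'_r}\le|U_l-U_r|.$$

A line leaving $\mathcal A$ joins $i$ to a bus $r$ with $U_i-U_r<\delta_{ir}$, so a small increase of $U_i$ respects its limit. The remaining lines are unaffected.

*Injections.* A bus of $\mathcal A\setminus\{i\}$ has all its neighbors in $\mathcal A$, so its injection does not increase, by Lemma 1(b). The same holds outside $\mathcal A$, by Lemma 1(a). Finally, $P_i(U')<q_i$ by continuity.

So $U'\in\mathcal K(q)$ and $U'_i>U_i$, a contradiction. ∎

### C. Proof of Theorem 1

Put $V=\sqrt v$. By (3), $V\in\mathcal K(p)\subseteq\mathcal K(\overline p)$. Let $U$ be the greatest element of $\mathcal K(p)$ and let $p'=P(U)$. Then 1) holds, and Lemma 2 gives 2).

At an unblocked bus, $p'_i=p_i\ge\underline p_i$. At a blocked bus, $p'_i\ge\underline p_i$ by Assumption 1. Hence $(p',U)$ is feasible for OPF.

If $p'=p$, then $V\le U$ and $P(V)\le P(U)$. Lemma 1(c) gives $P(V)=p$, so $s=0$ by (3). This proves 3).

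Every feasible point of OPF yields a tight feasible point of RL with the same injections. By 1) and 3), a point that is not tight therefore cannot be optimal, since $h(p')<h(p)$. ∎

### D. Proof of Theorem 2

(a) Without rated lines, $i$ is blocked at $V$ exactly when $V_i=\overline V_i$. If this holds and $V\in\mathcal K(\overline p)$, then $V\le\hat V\le\overline V$ with equality at $i$. Lemma 1(a) gives

$$P_i(V)\ge P_i(\hat V)\ge P_i(\overline V).$$

So either (6) or $\underline p\le P(\overline V)$ implies Assumption 1. Conversely, by Lemma 2, every bus is blocked at $\hat V$ or has $P_i(\hat V)=\overline p_i\ge\underline p_i$. So Assumption 1 implies (6).

(b) Sufficiency follows from (a) and Theorem 1, because raising $\underline V$ preserves Assumption 1.

For necessity, let $v^0$ belong to the feasible point in the hypothesis. Let $v^1$ maximize $\sum_lv_l$ over the compact set of feasible points of RL with $v\ge v^0$. Take $\underline V'=V^1:=\sqrt{v^1}$. The modified RL is feasible, and all its feasible points have $v=v^1$. It has an optimal solution, which is tight by exactness. Therefore $V^1$ is feasible for OPF. It remains to show $V^1=\hat V$.

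Every bus satisfies $V^1_l=\overline V_l$ or $P_l(V^1)=\overline p_l$. Otherwise we could slightly increase $v_l$ in the tight point while keeping $W$ fixed. This raises $p_l$, changes no other injection and preserves feasibility, contrary to the choice of $v^1$.

Put $\hat v=\hat V^2$, so that $v^0\le v^1\le\hat v$. Suppose $v^1\ne\hat v$, and let bus $i$ attain

$$\theta:=\min_{l:\ v^1_l<\hat v_l}\frac{v^1_l-v^0_l}{\hat v_l-v^0_l}\in[0,1).$$

Then $w:=(1-\theta)v^0+\theta\hat v$ satisfies $w\le v^1$ and $w_i=v^1_i$. Also $V^1_i<\hat V_i\le\overline V_i$. The function $v\mapsto P_i(\sqrt v)=\sum_{j\sim i}y_{ij}(v_i-\sqrt{v_iv_j})$ is convex. With Lemma 1(a), this gives

$$\overline p_i=P_i(V^1)\le P_i(\sqrt w)\le(1-\theta)P_i(\sqrt{v^0})+\theta P_i(\hat V)<\overline p_i,$$

a contradiction. ∎

### E. Proof of Lemma 3

By (9), some $x\in\mathcal X$, $j$ and $k$ satisfy (8) and (a). Since $(Yx)_i<0$, some neighbor of $i$ has a larger value than $x_i$. Hence $x_i<0$.

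Write $\mathcal C=\mathcal C_{ij}$. Among the neighbors $l\in\mathcal C$ of $i$ with $x_i-x_l=\delta_{il}$, let $\mathcal J$ consist of those with the largest $x_l$. We may take $j\in\mathcal J$, since this does not change $\mathcal C$. We now perturb $x$ twice.

*First perturbation.* For small $\tau\in(0,1)$ put

$$x'_l=\begin{cases}x_l+\tau(x_j-x_l)^+, & l\in\mathcal C\cup\{i\},\\ x_l+\tau(x_i-x_l), & l\notin\mathcal C.\end{cases}$$

Both formulas give $x'_i=x_i$. Each applies to $x_l$ a convex, nondecreasing, 1-Lipschitz function that maps $(-\infty,0]$ into itself. A single formula covers both ends of any line, so the line limits are preserved. A single formula also covers any bus $l\neq i$ together with its neighbors, so Jensen's inequality preserves $(Yx)_l\le0$. Property (a) persists for small $\tau$, and the values at $i,j,k$ are unchanged. Thus $x'\in\mathcal X$ satisfies (8) and (a). It has three further properties.

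- (i) For $l\sim i$, the equality $x'_i-x'_l=\delta_{il}$ holds only if $l\in\mathcal J$. Indeed, the differences to neighbors outside $\mathcal C$, and to neighbors with $x_l<x_j$, have contracted.
- (ii) If $l\in\mathcal J$ and $r\sim l$, then $x'_l-x'_r<\delta_{lr}$. Indeed, every positive difference $x_l-x_r$ has been multiplied by $1-\tau$, and the others are unchanged.
- (iii) If $l\in\mathcal J\setminus\mathcal S$, then $(Yx')_l<0$. Indeed, write $(Yx)_l=I^{\rm out}-I^{\rm in}\le0$, separating the positive and negative terms. Then $I^{\rm in}\ge y_{il}\delta_{il}>0$, and $(Yx')_l=(1-\tau)I^{\rm out}-I^{\rm in}<0$.

*Second perturbation.* For small $\sigma>0$ put

$$x''=x'+\sigma\Big(\mathbf e_i+\mathbf e_j+2\sum_{l\in\mathcal J\setminus\{j\}}\mathbf e_l\Big).$$

The raised entries were negative, so $x''\le0$ and $x''_k=0$. Also $x''_i-x''_j=\delta_{ij}$.

A difference $x'_l-x'_r$ increases only if $l$ is raised. By (i) and (ii), such a difference was strictly below $\delta_{lr}$ unless $l=i$ and $r\in\mathcal J$. In that case it does not increase, and it decreases if $r\ne j$. For neighbors $r\notin\mathcal J$ of $i$, the reverse difference $x'_r-x'_i$ strictly decreases. So all line limits hold, and (b) holds.

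At a bus that is not raised, $(Yx'')_l\le(Yx')_l$, strictly if $l\sim i$. At the raised buses, (a) and (iii) persist for small $\sigma$. Hence $x''\in\mathcal X$ satisfies (8) and (a)–(c). ∎

### F. Proof of Lemma 4

Write $\mathcal C=\mathcal C_{ij}$.

*Case 1: $\mathcal C\ne\mathcal N\setminus\{i\}$.* Choose a neighbor $m\notin\mathcal C$ of $i$, and suppose $z$ solves (10). Then $(Yz)_l\le0$ on $\mathcal C$. The only neighbor of $\mathcal C$ outside it is $i$, and $z_i\le z_j$. By the maximum principle, $z$ is constant on $\mathcal C\cup\{i\}$. So $z_i=z_k=0$, and $z\ge0$ gives $(Yz)_i\le0$, a contradiction.

*Case 2: $\mathcal C=\mathcal N\setminus\{i\}$.* Let $\lambda$ solve $Y\lambda=\mathbf e_j-\mathbf e_i$. Add a constant so that $\min_{l\in\mathcal C}\lambda_l=0$, and put $\mathcal Z=\{l\in\mathcal C:\lambda_l=0\}$.

Suppose no bus of $\mathcal Z$ has a neighbor at which $\lambda$ is negative. Since $(Y\lambda)_l\ge0$ on $\mathcal C$, $\lambda$ then vanishes at all neighbors of buses in $\mathcal Z$. As $\mathcal C$ is connected, $\lambda=0$, which is impossible. Only $\lambda_i$ can be negative. Hence $\lambda_i<0$, and $\mathcal Z$ contains a neighbor $m$ of $i$.

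We can choose $m\ne j$. Indeed, the maximum principle on each component of $\mathcal G-j$ shows that $\lambda_j=\max_l\lambda_l$. So if $j\in\mathcal Z$, then $\mathcal Z=\mathcal C$, and any other neighbor of $i$ will do.

Since $\lambda_m=0$, a solution of (10) would give

$$0\le z_j-z_i=\lambda^{\mathsf T}Yz=\lambda_i(Yz)_i+\sum_{l\ne i,m}\lambda_l(Yz)_l<0.\qquad∎$$

### G. Proof of Theorem 3

*Sufficiency.* Let $a\ge\alpha$ and take an admissible instance with $\underline p\le-Ma$. For $V\in\mathcal K(\overline p)$, the vector $x=V-M\mathbf 1$ lies in $\mathcal X$, and $Yx=YV$. If $V_i=M$, then $P_i(V)\ge0\ge\underline p_i$. If (5) holds, then $x\in\mathcal X_i$ and

$$P_i(V)\ge-V_i\alpha_i\ge-Ma_i\ge\underline p_i .$$

So Assumption 1 holds and Theorem 1 applies.

*Necessity.* Let $a_i<\alpha_i$ and take $x,j,k$ from Lemma 3. Bus $i$ has the lower neighbor $j$ and also a higher neighbor, so its degree is at least two. Take $m$ from Lemma 4. By Lemma 3(b), we can fix $\eta>0$ with

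$$(x_i-x_m)^2+2\eta/y_{im}\le\delta_{im}^2.$$

*1) The instance.* For large $M$ define

$$V=M\mathbf 1+x,\qquad q=P(V)+\eta(\mathbf e_i+\mathbf e_m),\qquad \tilde V=M\mathbf 1+x/2,\qquad \tilde p=P(\tilde V).$$

As $M\to\infty$, we have $q/M\to Yx$ and $\tilde p/M\to Yx/2$. For large $M$, Lemma 3(a) therefore gives $q_i\le-Ma_i$ and $q_i\le\tilde p_i<0$. Also $q_l\le0$ and $\tilde p_l\le0$ for $l\notin\mathcal S$. This follows from $x\in\mathcal X$, together with Lemma 3(c) when $l=m$. Set

$$\underline V=V,\qquad \overline V=M\mathbf 1,\qquad \underline p=\min\{q,\tilde p,-Ma\},\qquad \overline p=\max\{q,\tilde p\}.$$

This instance is admissible, with $\underline p\le-Ma$ and $\underline p_i=q_i$. The point $(\tilde p,\tilde V)$ is feasible for OPF.

By (3), RL has a feasible point with injections $q$. It is given by $v=V^2$, $s_{im}=\eta/y_{im}$ and all other slacks zero. Here $W_{im}\ge0$ for large $M$.

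At any feasible point of RL, the loss is

$$\sum_lp_l=\sum_{\{l,r\}\in\mathcal E}y_{lr}\big[(\sqrt{v_l}-\sqrt{v_r})^2+2s_{lr}\big].$$

It vanishes only if $p=0$, which $\overline p_i<0$ excludes.

*2) For all large $M$, no feasible point of OPF has $p\le q$.* Suppose such points, with voltages $U$, exist along a sequence $M\to\infty$. Put $u=U-V$. The constraints give $0\le u\le-x$, $u_k=0$ and $u_i\le u_j$. Moreover,

$$U_l(Yu)_l+u_l(Yx)_l=P_l(U)-P_l(V)\le\eta(\mathbf e_i+\mathbf e_m)_l, \tag{14}$$

with equality at $l=i$ because $\underline p_i=q_i$.

The vectors $u$ are bounded and $U_l/M\to1$. So (14) bounds the entries of $Y(Mu)$ from above. These entries sum to zero, so they are bounded. Since $u_k=0$ and the kernel of $Y$ consists of the constant vectors, $Mu$ is bounded.

Pass to a subsequence with $Mu\to z$. Then $u\to0$, and (14) gives $(Yz)_i=\eta$ and $(Yz)_l\le0$ for $l\ne i,m$. Thus $z$ solves (10), contrary to Lemma 4.

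*3) The cost.* Fix such a large $M$. By 2) and compactness, $\sum_l(p_l-q_l)^+\ge\gamma$ on the feasible set of OPF, for some $\gamma>0$. Choose $A>\gamma^{-1}\sum_lq_l$ and

$$h(p)=\sum_l\big[p_l+A(p_l-q_l)^+\big].$$

Since losses are positive, the optimal value of OPF is at least $A\gamma$. That of RL is at most $h(q)=\sum_lq_l<A\gamma$. ∎

### H. Proofs of Corollaries 1 and 2

*Corollary 1.* Let $x\in\mathcal X$ satisfy (8). Summing the line limits along a shortest path gives $x_l-x_j\le\rho_j(l)$ for all $l$. Taking $l=i$ shows $\rho_j(i)=\delta_{ij}$. Also $x_l-x_j\le x_k-x_j\le R_{ij}$. Therefore

$$-(Yx)_i=\sum_{l\sim i}y_{il}(x_l-x_j-\delta_{ij})\le\sum_{l\sim i}y_{il}\big(\min\{\rho_j(l),R_{ij}\}-\delta_{ij}\big).$$

Conversely, suppose $\rho_j(i)=\delta_{ij}$ and the last sum is positive. Then $R_{ij}>\delta_{ij}$. The vector $x_l=\min\{\rho_j(l),R_{ij}\}-R_{ij}$ lies in $\mathcal X_i$ and attains equality. This proves (11).

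For any $\mathcal S$, (8) gives $-(Yx)_i\le\sum_{l\sim i,\,l\ne j}\overline I_{il}-\overline I_{ij}$. This proves (12). ∎

*Corollary 2.* Suppose $\alpha_i>0$, and take $x\in\mathcal X$ satisfying (8) with $(Yx)_i<0$. The line $i\sim j$ is rated. Some neighbor $m$ of $i$ has $x_m>x_i$, and so $x_k=0>x_i>x_j$. On a component of $\mathcal G-\{i,j\}$ without a source, the maximum principle gives $x_l\le x_i$. Hence the components containing $m$ and $k$ both contain sources. The first is adjacent to $i$. The second is adjacent to $j$, because $k\in\mathcal C_{ij}$. So both ends are backed.

Conversely, suppose both ends of a rated line $i\sim j$ are backed. For $t\in[0,1]$, prescribe $x_i=-1$, $x_j=-1-t$ and $x=0$ on $\mathcal S\setminus\{i,j\}$, and solve $(Yx)_l=0$ at all other buses. The solution is unique and continuous in $t$, and its entries lie in $[-1-t,0]$.

At $t=0$ we have $x_l>-1$ throughout any component of $\mathcal G-\{i,j\}$ containing a source. Otherwise the minimum value $-1$ would spread through that component to the source. Since both ends are backed, $(Yx)_i<0$ and $(Yx)_j<0$. These inequalities persist for small $t>0$.

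Choose the ratings so that $\delta_{ij}=t$ and $\delta=2$ on the other rated lines. Then $x\in\mathcal X$, and (8) holds with $k$ a source in a component adjacent to $j$. Thus $\alpha_i>0$. ∎

### I. Proof of Theorem 4

Let $(p,v,W)$ and $(p',v',W')$ be optimal, with $p\ne0$. Their midpoint is optimal too, so all three points are tight. On each line,

$$\sqrt{v_iv_j}+\sqrt{v'_iv'_j}=\sqrt{(v_i+v'_i)(v_j+v'_j)}.$$

Equality in the Cauchy–Schwarz inequality and connectivity give $v'=\kappa v$ for some $\kappa>0$. Hence $W'=\kappa W$ and $p'=\kappa p\ne0$.

Each of the two solutions has a bus at its upper voltage bound. Otherwise, add a small $c>0$ to all its entries $v_i$ and $W_{ij}$. By (13), the new point is feasible with the same injections, and so it is optimal. The injections are nonzero, so some line has $v_i\ne v_j$. There (13) is strict, contradicting exactness.

Since both $v$ and $\kappa v$ satisfy the upper bounds and each attains one of them, $\kappa=1$. ∎

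### J. Proof of Theorem 5

We reduce from the following NP-complete problem [17, problem LO4]: given triples of unnegated Boolean variables, decide whether some assignment makes exactly one variable in each triple true.

Put $\varepsilon=1/100$ and write $V_l=1-\varepsilon t_l$. A *free* bus has no injection bounds. For each variable $r$, create free buses $B_r,D_r$ and a load bus $L_r$ with fixed injection $-\varepsilon(1-3\varepsilon+2\varepsilon^2)$. Join $L_r$ to $D_r$ with conductance 1. We will enforce

$$t_{L_r}+t_{B_r}=3,\qquad (2-\varepsilon)t_{B_r}+t_{D_r}=5,\qquad t_{B_r}+t_{B_{r'}}+t_{B_{r''}}=4, \tag{15}$$

the first two for each variable and the third for each triple $\{r,r',r''\}$.

Each equation has the form $\sum_lw_lt_l=\beta$ with $w_l>0$. For it, create a *tie bus* $T$, joined to each participating bus $l$ with conductance $w_l$. Join every tie bus to one further free bus $o$, whose voltage $V_o$ is fixed. Unless stated otherwise, lines are unrated and voltages are bounded by $[0.95,V_o]$. The network is completed in one of three ways.

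*Keeping (H2) and (H3).* Take $V_o=1$ and $y_{oT}=1$. Fix $V_T=1$ and $p_T=\varepsilon\beta$.

*Keeping (H1) and (H3).* Take $V_o=1+\varepsilon$ and $y_{oT}=\beta$. Fix $V_T=1$ and $p_T=0$.

*Keeping (H1) and (H2).* Take $V_o=1+\varepsilon$ and $y_{oT}=\beta+1$, and fix $p_T=0$. For each $T$, add a bus $T'$ joined to $T$ and to $o$ with conductance 1. Set $\overline I_{TT'}=\varepsilon$ and $\underline V_{T'}=1-\varepsilon$, and fix $p_{T'}=-3\varepsilon(1-\varepsilon)$. The balance at $T'$ gives

$$3\varepsilon(1-\varepsilon)=V_{T'}\big[(V_T-V_{T'})+(1+\varepsilon-V_{T'})\big]\le V_{T'}(1+2\varepsilon-V_{T'}).$$

The right side is strictly decreasing for $V_{T'}\ge1-\varepsilon$, and it equals the left side at $1-\varepsilon$. So these constraints hold exactly when $V_{T'}=1-\varepsilon$ and $V_T=1$.

In all three cases $V_T=1$, and the balance at $T$ is equivalent to $\sum_lw_lt_l=\beta$. The first two equations of (15) then give

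$$(YV)_{L_r}=\varepsilon(t_{D_r}-2t_{L_r})=-\varepsilon V_{B_r},\qquad P_{L_r}(V)=-\varepsilon\big(1-3\varepsilon+\varepsilon^2t_{L_r}t_{B_r}\big).$$

So the load at $L_r$ is met exactly when $t_{L_r}t_{B_r}=2$, that is, when $t_{B_r}\in\{1,2\}$. Read $t_{B_r}=2$ as true. The third equation of (15) says that each triple has exactly one true variable.

Conversely, such an assignment determines $t_{L_r},t_{B_r},t_{D_r}\in[1,4]$ through (15), and the resulting voltages satisfy all constraints. The network has linear size, and all its numerical data come from a fixed finite set. Hence the hardness is strong. ∎
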